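# Energy-Aware Diffusion Least Mean Squares: An Elementary Convergence Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the convergence theorem of Gharehshiran, Krishnamurthy and Yin for diffusion least mean squares (LMS) with game-theoretic node activation. We assume bounded continuous utilities, fixed inertia, sufficiently small exploration, and uniformly integrable data satisfying their mixing condition. As the step-sizes vanish, the activation frequencies track the correlated $\epsilon$-equilibria over bounded intervals of slow time, after an unavoidable initial transient. Every weak limit of the estimation error solves a globally exponentially stable differential inclusion. The proof rests on a coupling with independent two-state Markov chains and on a potential whose derivative is the switching probability. It needs no limit dynamics for the regrets and no two-timescale theorem.**

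***Index Terms*—Adaptive networks, correlated equilibrium, coupling, diffusion LMS, potential function, regret matching.**

## I. Introduction

This paper concerns the energy-aware diffusion LMS of Gharehshiran, Krishnamurthy and Yin [1]. A network of nodes estimates a common parameter. In each period, every node: (i) decides by regret matching whether to activate or sleep; (ii) if active, combines its neighbors' estimates and takes an LMS step. The estimates enter the utilities, and the decisions gate the updates. The main result of [1], Theorem 5.1, states that this feedback loop is well behaved: play tracks the approximate correlated equilibria, the error follows a differential inclusion, and that inclusion is globally asymptotically stable.

How much stochastic approximation theory does this result require? The argument in [1] passes to a singularly perturbed limit system, derives a second differential inclusion for the regrets, proves its stability, and transfers the conclusion back to the iterates. It is presented as a sketch, with the averaging and Lyapunov estimates deferred to [2], [4], [5]. We show that these stages can be bypassed.

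*Main Results:* We prove all three assertions in Theorem 3.1. Remark 3.1 explains three points at which the printed statement must be made precise. The simplifications are as follows:

*1) One Coupling for Both Timescales:* Over a short block, a node's decisions are nearly independent of the data and of the other nodes' decisions. This one fact averages both the regret recursion and the LMS recursion.

*2) An Exact Potential for the Regrets:* We integrate the switching probability, exploration term included. The drift of the resulting potential has no error term due to exploration. The potential starts at zero and stays asymptotically nonpositive, so the regrets are controlled directly in discrete time.

*3) Explicit Constants:* The argument yields an exploration threshold and an exponential decay rate. It needs only $\varepsilon=o(\rho)$ for the two step-sizes, in place of $\varepsilon=\mathcal O(\rho^2)$.

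*Literature:* The closest work is [1], its companion [2], and the later paper [3], which also proceeds through a differential inclusion. We know of no other proof of the theorem. The activation rule comes from Hart and Mas-Colell [6], [7], and freezing the transition probabilities over a block is their idea [6]. Cahn [8] isolated the property that one player's action barely affects the others' subsequent play, and treated general regret-based rules. Matching a strategy to the gradient of a potential is also known [8]–[10].

Block averaging is standard [4], and the decomposition we use for correlated data is Gordin's [11]. Weak limits of update rates appear in asynchronous stochastic approximation [12], [13], as does the use of the cost as a Lyapunov function [12]. Our contribution is to choose and combine these devices so that the intermediate limit systems disappear.

Beyond elementary analysis and probability, we cite two facts. Every finite game has a mixed Nash equilibrium, and hence a correlated equilibrium [14]. Every tight sequence of laws on a Polish space has a subsequence that can be realized by almost surely convergent random elements (Prohorov and Skorohod [15]).

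*Organization:* Section II recalls the algorithm, Section III states the theorem, and Section IV proves it. Section V concludes. The Appendix contains routine averaging estimates.

## II. Energy-Aware Diffusion LMS

This section fixes the model. As in [1], $\varepsilon$ is the LMS step-size, $\rho$ is the regret step-size, and $\epsilon$ is the equilibrium tolerance. A prime denotes transposition.

### A. Diffusion LMS

Node $k\in\{1,\dots,K\}$ observes $y_n^k=h_n^k\overline\theta+v_n^k$, where $\overline\theta\in\mathbb R^M$. We call the whole family $\{h_n^k,v_n^k\}$ the *data*. The node's action $a_n^k$ is $1$ (activate) or $0$ (sleep).

The fusion weights are $I+\varepsilon Q$, where $Q=[q_{kl}]$ is symmetric with zero row sums and nonnegative off-diagonal entries. Put
$$\widehat B=Q\otimes I_M,\quad H_n=\operatorname{diag}\{h_n^k\},\quad V_n=\operatorname{col}\{v_n^k\},\quad M_n=\operatorname{diag}\{a_n^kI_M\}.$$
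Let $\theta_n$ stack the $K$ estimates, with $\theta_0$ fixed, and let $\overline{\boldsymbol\theta}$ stack $K$ copies of $\overline\theta$. By [1, (50)], the error $\widetilde\theta_n=\theta_n-\overline{\boldsymbol\theta}$ satisfies
$$\widetilde\theta_n=\widetilde\theta_{n-1}+\varepsilon M_n\big[\widehat B\widetilde\theta_{n-1}+H_n'V_n-H_n'H_n(I+\varepsilon\widehat B)\widetilde\theta_{n-1}\big].\tag{1}$$
We assume throughout that
$$\sup_n\mathbb E\,\Xi_n<\infty,\qquad \Xi_n\triangleq1+|H_n'H_n|+|H_n'V_n|.\tag{2}$$
For the limit of the estimates we use the mixing condition of [1]. Let $\mathbb E_n^k$ denote expectation given $\{h_\tau^k,y_\tau^k:\tau<n\}$.

**(C2)** For each $k$ there is a symmetric positive-definite matrix $R_h^k$ such that both $X_n=h_n^{k\prime}v_n^k$ and $X_n=h_n^{k\prime}h_n^k-R_h^k$ have the following properties. The sequence $X_n$ is uniformly integrable, and the sums $\sum_{\tau\ge n}\mathbb E_n^kX_\tau$, understood in $L^1$, are bounded by a constant independent of $n$.

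Under (C2), write $R_h^d=\operatorname{diag}\{R_h^k\}$ and $A=R_h^d-\widehat B$.

*Remark 2.1:* In [1], uniform integrability is mentioned just after (C2); we have made it part of the condition. Some such requirement is necessary. With $h_n^k=1$ and independent symmetric noise $v_n^k=\pm n$, the sums above vanish, but the jumps of (1) near $n=1/\varepsilon$ do not.

### B. Game-Theoretic Activation Mechanism

For $a\in\{0,1\}^K$, node $k$ has utility
$$U^k(a;\theta)=U^k_{\rm loc}(a;\theta)+U^k_{\rm glob}(a).$$
We require only that it be bounded and continuous in $\theta$, as the utilities in [1, (35)–(37)] are.

Fix an exploration factor $\delta\in(0,1)$ and inertia constants $\xi^k>0$, and define
$$p_k(x)=\frac\delta2+(1-\delta)\min\Big\{\frac{x^+}{\xi^k},\frac12\Big\}\in\Big[\frac\delta2,\frac12\Big].\tag{3}$$
Let the $u_n^k$ be i.i.d. uniform on $[0,1]$, independent of the data and of $a_0$. If $a_{n-1}^k=i$, node $k$ switches to $j=1-i$ at time $n$ exactly when $u_n^k<p_k(r_{n-1}^k(i,j))$. Let $\psi_n^k$ be the resulting conditional law of $a_n^k$.

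Here $r^k=\alpha^k+\beta^k$ is the sum of the local and global regrets in [1, (44)–(45)]. Thus $r_0^k=0$ and
$$r_n^k(i,j)=(1-\rho)r_{n-1}^k(i,j)+\rho\,g_n^k(i,j),\tag{4}$$
where
$$g_n^k(i,j)=\big[U^k_{\rm loc}(j,a_n^{-k};\theta_n)-U^k(a_n;\theta_n)\big]I_{\{a_n^k=i\}}+\frac{\psi_n^k(i)}{\psi_n^k(j)}U^k_{\rm glob}(a_n)I_{\{a_n^k=j\}}.\tag{5}$$

## III. Global Network Performance

### A. Global Behavior

Let $e_a$ be the point mass at the profile $a$. The discounted frequency of play is
$$z_n=\rho\sum_{\tau=1}^n(1-\rho)^{n-\tau}e_{a_\tau},\qquad\text{so that}\quad z_n-z_{n-1}=\rho(e_{a_n}-z_{n-1}).\tag{6}$$
For a measure $\pi$ on $\{0,1\}^K$ and $i\ne j$, set
$$\Gamma_{ij}^k(\pi,\theta)=\sum_{a^{-k}}\pi(i,a^{-k})\big[U^k(j,a^{-k};\theta)-U^k(i,a^{-k};\theta)\big].\tag{7}$$
Set also $m_\pi^k=\sum_{a^{-k}}\pi(1,a^{-k})$ and $M_\pi=\operatorname{diag}\{m_\pi^kI_M\}$.

*Definition 3.1:* The set $\mathcal C_\epsilon(\theta)$ of *correlated $\epsilon$-equilibria* consists of the probability vectors $\pi$ with $\Gamma_{ij}^k(\pi,\theta)\le\epsilon$ for all $k$ and $i\ne j$.

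### B. Main Result

Let $D^k(a^{-k};\theta)=U^k(1,a^{-k};\theta)-U^k(0,a^{-k};\theta)$, and let $G>0$ bound every $|D^k|$. Define
$$\Phi_k(x)=\int_0^x\min\Big\{\frac{s^+}{\xi^k},\frac12\Big\}ds,\qquad \widehat\delta(\epsilon)=\min_k\frac{2\Phi_k(\epsilon)}{2\Phi_k(\epsilon)+G}.\tag{8}$$
For $\epsilon\le\min_k\xi^k/2$, the threshold equals $\epsilon^2/(\epsilon^2+G\max_k\xi^k)$.

We write $d$ for the $\ell^1$ distance. The interpolated processes are $z^\rho(t)=z_{\lfloor t/\rho\rfloor}$, $\theta^\rho(t)=\theta_{\lfloor t/\rho\rfloor}$ and $\widetilde\theta^\varepsilon(t)=\widetilde\theta_{\lfloor t/\varepsilon\rfloor}$.

**Theorem 3.1:** In the setting of Section II, let $\epsilon>0$, $0<\delta<\widehat\delta(\epsilon)$ and $\kappa=\delta/2$. Let $\rho\to0$ along any sequence, with $\varepsilon=o(\rho)$.

1) For all $S,T>0$, uniformly in $0\le m\le T/\varepsilon$,
$$\mathbb P\Big(d\big(z_n,\mathcal C_\epsilon(\theta_n)\big)=(1-\rho)^n\ \text{ for all } m\le n\le m+S/\rho\Big)\to1.\tag{9}$$
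In particular, if $t_\rho\to\infty$ and $t_\rho=\mathcal O(\rho/\varepsilon)$, then
$$d\big(z^\rho(t_\rho+\cdot),\,\mathcal C_\epsilon(\theta^\rho(t_\rho+\cdot))\big)\Rightarrow0.$$

2) Under (C2), $\widetilde\theta^\varepsilon(\cdot)$ is tight in $D([0,\infty):\mathbb R^{KM})$. Every weak limit is almost surely a locally absolutely continuous solution, starting at $\widetilde\theta_0$, of
$$\dot x\in\big\{-M_\pi Ax:\ \pi\in\mathcal C_\epsilon(\overline{\boldsymbol\theta}+x),\ \ \kappa I<M_\pi<I\big\}.\tag{10}$$

3) Under (C2), $A$ is positive definite and (10) is globally exponentially stable. Every solution satisfies
$$|x(t)|\le\sqrt{\lambda_{\max}(A)/\lambda_{\min}(A)}\;e^{-\kappa\lambda_{\min}(A)t}\,|x(0)|.\tag{11}$$

*Proof:* See Section IV. ∎

Parts 2) and 3) together give consistency: for every $\eta>0$, $\lim_{t\to\infty}\limsup_{\rho\to0}\mathbb P(|\widetilde\theta^\varepsilon(t)|>\eta)=0$.

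*Remark 3.1:* This is [1, Theorem 5.1], with three points made precise.

(i) The tracking statement is printed there without a time shift. However, $z_n$ has mass $1-(1-\rho)^n$, so its distance to any probability vector is at least $(1-\rho)^n$. A transient must therefore be discarded, as it is in [1, (69)] and [3, Theorem 4.1]. Equation (9) says that this lower bound is attained.

(ii) An inclusion may have many solutions. Convergence in part 2) is to the solution set, consistent with the discussion in [1, Sec. VII-A]. We do not assert that different subsequences select the same limit law.

(iii) The bounds on $M_\pi$ stated with [1, (55)] must be read as part of the inclusion. If sleeping is dominant for all nodes, then $\mathcal C_\epsilon$ contains a $\pi$ with $M_\pi=0$, and stability fails without these bounds. Part 2) proves that the limits satisfy them.

## IV. Proof of Theorem 3.1: Convergence Analysis via Coupling and a Potential

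Fix an arbitrary $T>0$ and restrict time indices to $n\le N=\lfloor T/\varepsilon\rfloor$. Since $\varepsilon=o(\rho)$, enlarging $T$ accommodates the windows in (9). Constants $C$ may depend on $\delta$, but not on $\rho$, on time, or on the block length $L$ below.

*Definition 4.1:* A random sequence $\zeta_n$, depending on $\rho$, is *null* if it is uniformly integrable in $(n,\rho)$ and
$$\lim_{L\to\infty}\ \limsup_{\rho\to0}\ \max_m\ \mathbb E\Big|\frac1L\sum_{n=m+1}^{m+L}\zeta_n\Big|=0.\tag{12}$$
A random sequence $c_n$ is *slow* if it is bounded by a constant and $\max_n\mathbb E|c_n-c_{n-1}|\to0$. Both terms apply entrywise to vectors and matrices.

Sums of null sequences are null. The following rules are proved in the Appendix.

**Lemma 4.1:**

(a) Uniformly integrable martingale differences are null.

(b) If $c_n$ is slow and $\zeta_n$ is null, then $c_n\zeta_n$ is null. No independence is required.

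(c) If $\zeta_n$ is null, then
$$\mathbb E\max_n\Big|\varepsilon\sum_{\tau\le n}\zeta_\tau\Big|\to0,\qquad \max_n\mathbb E\Big|\rho\sum_{\tau\le n}(1-\rho)^{n-\tau}\zeta_\tau\Big|\to0.$$

### Step 1: Slow Variation and Decoupling

**Lemma 4.2:** The variable $\max_n|\theta_n|$ is bounded in probability. For every bounded continuous $f$ and every $S>0$,
$$\max_m\ \mathbb E\max_{m\le n\le m+S/\rho}|f(\theta_n)-f(\theta_m)|\to0.\tag{13}$$
In particular, $f(\theta_n)$ is slow.

*Proof:* By (1), $|\theta_n-\theta_{n-1}|\le C\varepsilon\Xi_n(1+|\widetilde\theta_{n-1}|)$. Hence
$$1+|\widetilde\theta_n|\le\Lambda\triangleq(1+|\widetilde\theta_0|)\exp\Big(C\varepsilon\sum_{\tau\le N}\Xi_\tau\Big).$$
The exponent has bounded mean by (2), so $\Lambda$ is bounded in probability. The displacement within a window is at most $C\Lambda$ times the sum of $\varepsilon\Xi_\tau$ over that window. This sum has mean $\mathcal O(S\varepsilon/\rho)\to0$. Since $f$ is bounded and uniformly continuous on balls, (13) follows. ∎

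Let $\mathcal F_n$ be generated by $a_0$, the draws $u_\tau^l$ with $\tau\le n$, and *all the data, past and future*. Comparing (5) and (7) gives
$$g_n^k(i,j)=\Gamma^k_{ij}(e_{a_n},\theta_n)+w_n^k(i,j),\tag{14}$$
where
$$w_n^k(i,j)=U^k_{\rm glob}(j,a_n^{-k})\Big[\frac{\psi_n^k(i)}{\psi_n^k(j)}I_{\{a_n^k=j\}}-I_{\{a_n^k=i\}}\Big].$$
Given $\mathcal F_{n-1}$ and $a_n^{-k}$, the action $a_n^k$ has law $\psi_n^k\ge\delta/2$. So $w_n^k(i,j)$ is a bounded martingale difference, and is null. It also follows that the regrets are bounded and move by at most $C\rho$ per step. The same is then true of
$$\sigma_n^k\triangleq\frac{p_k(r_n^k(0,1))}{p_k(r_n^k(0,1))+p_k(r_n^k(1,0))}\in\Big[\frac\delta{1+\delta},\frac1{1+\delta}\Big].\tag{15}$$
This is the stationary activation probability of node $k$ when its regrets are frozen.

**Lemma 4.3:** Let $f$ be a real function on $\{0,1\}^{K-1}$, and let $X_n$ be uniformly integrable functions of the data. Then $(a_n^k-\sigma_{n-1}^k)f(a_n^{-k})X_n$ is null.

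*Proof:* Truncating $X_n$ changes the block averages by a uniformly small amount in $L^1$. After truncating and scaling, we may assume $|f|,|X_n|\le1$.

Fix $m$. Start a process $b_n$ at $b_m=a_m$ and run it with the same draws $u_n^l$, but with all regrets frozen at time $m$. For $L$ steps, the true and frozen switching thresholds differ by at most $CL\rho$. Summing over the time and node of the first disagreement, we find that $a_n=b_n$ throughout the block, except with probability at most $CL^2\rho$.

Let $\mathcal G$ be generated by $\mathcal F_m$ and all draws of the nodes $l\ne k$. Given $\mathcal G$, the numbers $f(b_n^{-k})X_n$ are fixed. Moreover, $b_n^k$ is a two-state Markov chain with
$$\mathbb E[b_{n+1}^k-\sigma_m^k\mid\mathcal G,b_n^k]=\lambda(b_n^k-\sigma_m^k),$$
where $\lambda=1-p_k(r_m^k(0,1))-p_k(r_m^k(1,0))\in[0,1-\delta]$. Therefore
$$\big|\mathbb E[(b_n^k-\sigma_m^k)(b_\tau^k-\sigma_m^k)\mid\mathcal G]\big|\le(1-\delta)^{|n-\tau|}.$$
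The block average of $(b_n^k-\sigma_m^k)f(b_n^{-k})X_n$ thus has second moment at most $2/(\delta L)$. Since $|\sigma_{n-1}^k-\sigma_m^k|\le CL\rho$, the expectation in (12) is at most $\sqrt{2/(\delta L)}+CL^2\rho$. ∎

### Step 2: Tracking the Correlated Equilibria

Fix a node $k$ and drop its index from $r,w,p,\sigma,\Gamma,\Phi$. In this step, $o(1)$ denotes a random term that tends to zero in $L^1$, uniformly in $n$.

By (4), (6) and (14),
$$r_n(i,j)-\Gamma_{ij}(z_n,\theta_n)=\rho\sum_{\tau\le n}(1-\rho)^{n-\tau}\big[w_\tau(i,j)+\Gamma_{ij}(e_{a_\tau},\theta_\tau)-\Gamma_{ij}(e_{a_\tau},\theta_n)\big].$$
The $w$ terms contribute $o(1)$ by Lemma 4.1(c). The differences with $n-\tau\le S/\rho$ contribute $o(1)$ by (13). The older differences contribute at most $2Ge^{-S}$. As $S$ is arbitrary,
$$r_n(i,j)=\Gamma_{ij}(z_n,\theta_n)+o(1).\tag{16}$$

Now define the potential
$$F(x)=\int_0^xp(s)\,ds=\frac\delta2x+(1-\delta)\Phi(x),\qquad W_n=F(r_n(0,1))+F(r_n(1,0)).$$
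Since $p$ is nondecreasing, $xp(x)\ge F(x)$ for every real $x$.

Abbreviate $x=r_{n-1}(0,1)$, $y=r_{n-1}(1,0)$ and $D_n=D^k(a_n^{-k};\theta_n)$. By (14), the increments of the two regrets are
$$\rho\big[(1-a_n^k)D_n+w_n(0,1)-x\big]\quad\text{and}\quad\rho\big[-a_n^kD_n+w_n(1,0)-y\big].$$
The key identity, immediate from (15), is
$$p(x)(1-a_n^k)-p(y)a_n^k=\big(p(x)+p(y)\big)(\sigma_{n-1}-a_n^k).$$
Because $F'=p$ is Lipschitz, Taylor's formula gives
$$W_n\le(1-\rho)W_{n-1}+\rho\zeta_n+C\rho^2,\tag{17}$$
where
$$\zeta_n=\big(p(x)+p(y)\big)(\sigma_{n-1}-a_n^k)D_n+p(x)w_n(0,1)+p(y)w_n(1,0).$$

Write $D_n=\sum_bI_{\{a_n^{-k}=b\}}D^k(b;\theta_n)$. The factors $D^k(b;\theta_n)$, $p(x)$ and $p(y)$ are slow, so $\zeta_n$ is null by Lemmas 4.3 and 4.1(b). Iterating (17) from $W_0=0$ and applying Lemma 4.1(c), we obtain
$$W_n\le o(1).$$

Since $F$ is Lipschitz, (16) lets us replace $r_n(i,j)$ in $W_n$ by $\Gamma_{ij}(z_n,\theta_n)$. We have $\Phi\ge0$ and $|\Gamma_{01}(z_n,\theta_n)|+|\Gamma_{10}(z_n,\theta_n)|\le G$. Hence
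$$(1-\delta)\,\Phi\big(\Gamma_{ij}(z_n,\theta_n)\big)\le\delta G/2+o(1).$$
By (8), there is $\epsilon_0\in(0,\epsilon)$ with $(1-\delta)\Phi_k(\epsilon_0)>\delta G/2$ for every $k$. Markov's inequality now yields
$$\max_n\mathbb P\big(\Gamma^k_{ij}(z_n,\theta_n)>\epsilon_0\big)\to0\qquad\text{for all }k,\ i\ne j.\tag{18}$$

Next consider a window of $S/\rho$ steps. For fixed $\theta$, $\Gamma^k_{ij}(z_n,\theta)$ moves by at most $2G\rho$ per step. Choose a grid in the window such that this movement is at most $(\epsilon-\epsilon_0)/2$ between grid points. The number of grid points is bounded independently of $\rho$. Apply (18) at these points, and use (13) for the change in $\theta_n$. With probability tending to one, uniformly in the window's position, all $\Gamma^k_{ij}(z_n,\theta_n)$ are at most $\epsilon$ throughout the window.

On this event, take any $\pi_n^*\in\mathcal C_0(\theta_n)$. By linearity of $\Gamma$,
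$$z_n+(1-\rho)^n\pi_n^*\in\mathcal C_\epsilon(\theta_n).$$
So the distance in (9) is at most $(1-\rho)^n$. The missing mass of $z_n$ gives the reverse inequality. This proves part 1).

### Step 3: The Limit of the Estimates

Let $X_n$ be either sequence in (C2), and put $s_n=\sum_{\tau\ge n}\mathbb E_n^kX_\tau$. Then
$$X_n=(X_n+s_{n+1}-s_n)+(s_n-s_{n+1}).$$
The first term is a uniformly integrable martingale difference for node $k$'s data filtration. The second is bounded and telescopes. Thus $X_n$ is null. By Lemmas 4.3 and 4.1(b), so is
$$a_n^kX_n=(a_n^k-\sigma_{n-1}^k)X_n+\sigma_{n-1}^kX_n.$$

Rewrite (1) as
$$\widetilde\theta_n-\widetilde\theta_{n-1}=-\varepsilon M_nA\widetilde\theta_{n-1}+\varepsilon\big[M_nH_n'V_n-J_n\widetilde\theta_{n-1}\big],$$
where $J_n=M_n(H_n'H_n-R_h^d+\varepsilon H_n'H_n\widehat B)$. Both $M_nH_n'V_n$ and $J_n$ are null. In the bracket, replace $\widetilde\theta_{n-1}$ by its projection onto a large ball. By Lemma 4.2, the projection is slow, so the bracket becomes null. By the same lemma, the replacement changes nothing outside an event of arbitrarily small probability.

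For $u\in[n\varepsilon,(n+1)\varepsilon)$, put $\pi^\varepsilon(u)=e_{a_{n+1}}$ and $\widehat z^\varepsilon(u)=z_n$. Lemma 4.1(c) gives
$$\sup_{t\le T}\Big|\widetilde\theta^\varepsilon(t)-\widetilde\theta_0+\int_0^tM_{\pi^\varepsilon(u)}A\widetilde\theta^\varepsilon(u)\,du\Big|\to0\quad\text{in probability}.\tag{19}$$
Summing the recursion in (6) gives
$$\sup_{t\le T}\Big|\int_0^t(\pi^\varepsilon-\widehat z^\varepsilon)\,du\Big|=\mathcal O(\varepsilon/\rho)\to0.\tag{20}$$
For fixed $s<t\le T$ we also have, up to errors that vanish in probability,
$$\frac1{t-s}\int_s^t\Gamma_{ij}^k\big(\widehat z^\varepsilon,\overline{\boldsymbol\theta}+\widetilde\theta^\varepsilon\big)\,du\le\epsilon,\qquad\frac\delta{1+\delta}\le\frac1{t-s}\int_s^tm^k_{\pi^\varepsilon}\,du\le\frac1{1+\delta}.\tag{21}$$
The first relation follows from (18) and the boundedness of $\Gamma$. The second follows from (15), because $a_n^k-\sigma_{n-1}^k$ is null.

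Let $Z^\varepsilon(t)=\int_0^t\pi^\varepsilon du$. By (19) and Lemma 4.2, on each $[0,T]$ the pair $(\widetilde\theta^\varepsilon,Z^\varepsilon)$ is within a vanishing uniform distance of a Lipschitz process. That process has a fixed initial value and a Lipschitz constant bounded in probability. The pair is therefore tight, and its limits are continuous.

From any subsequence, extract a further one and realize it so that the pair converges almost surely, locally uniformly, to some $(x,Z)$. Relations (19)–(21) involve only functions of the pair, so they remain valid.

The function $Z$ is Lipschitz, and $\pi(t)=\dot Z(t)$ is a probability vector for almost every $t$. The functions $\pi^\varepsilon$ and $\widehat z^\varepsilon$ are bounded, and by (20) the primitives of both converge to $Z$. Hence both converge weakly to $\pi$ in $L^2[0,T]$.

Each integrand in (19) and (21) is linear in the measure and continuous in the estimate, so we may pass to the limit. Equation (19) becomes
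$$x(t)=\widetilde\theta_0-\int_0^tM_{\pi(u)}Ax(u)\,du.$$
The limits of (21) hold almost surely for all rational $s<t$, and then for all $s<t$ by continuity. Differentiating shows that, for almost every $t$,
$$\pi(t)\in\mathcal C_\epsilon(\overline{\boldsymbol\theta}+x(t)),\qquad\kappa<\frac\delta{1+\delta}\le m^k_{\pi(t)}\le\frac1{1+\delta}<1.$$
This proves part 2).

### Step 4: Stability

For $x=\operatorname{col}\{x^k\}$,
$$x'Ax=\sum_kx^{k\prime}R_h^kx^k+\sum_{k<l}q_{kl}|x^k-x^l|^2.$$
So the symmetric matrix $A$ is positive definite. Along any solution of (10), for almost every $t$,
$$\frac d{dt}\,x'Ax=-2(Ax)'M_\pi(Ax)\le-2\kappa|Ax|^2\le-2\kappa\lambda_{\min}(A)\,x'Ax.$$
This holds however $\pi$ varies with time. Integration gives (11) and completes the proof of Theorem 3.1. ∎

*Remark 4.1 (Implementation Details):* The proof also covers three details of [1, Algorithm 1].

(i) The utility [1, (36)] depends on $\varepsilon$ through the fusion weights. It is bounded and jointly continuous in $(\theta,\varepsilon)$, so one may treat $\varepsilon$ as an extra constant argument in (13) and (21). The game in (10) is then the one at $\varepsilon=0$.

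(ii) A waking node may use the fused estimate stored at its last activation $\tau<n$. Its block of $\widehat B\widetilde\theta_{n-1}$ in (1) is then replaced by that of $\widehat B\widetilde\theta_\tau$. Lemma 4.2 holds by the same proof, applied to the running maximum. Since $\mathbb P(n-\tau>L)\le(1-\delta/2)^L$, it gives $\theta_\tau-\theta_{n-1}\to0$ in probability, uniformly in $n$. After restriction to a large ball, the extra terms in (19) therefore vanish in $L^1$.

(iii) The inertia may be recomputed from the current regret $x$, for example as $\xi^k=x^++c$ with fixed $c>0$, and $\Phi_k$ defined accordingly. We used only that $\Phi_k'$ is Lipschitz, nondecreasing, at most $1/2$, and zero exactly on $(-\infty,0]$.

## V. Conclusion

Under the assumptions of Section II, the convergence of energy-aware diffusion LMS follows from the mixing of a two-state Markov chain and two short Lyapunov computations. The coupling removes the fluctuations on both timescales, the integrated switching probability keeps the regrets small, and the form $x'Ax$ decreases under every admissible activation pattern. A passage to continuous time is needed only once, to identify the inclusion that the theorem asserts.

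## Appendix
## Proof of Lemma 4.1

Let $\Delta_L$ denote the maximum over $m$ in (12). Put $\omega(B)=\sup_{n,\rho}\mathbb E|\zeta_n|I_{\{|\zeta_n|>B\}}$, which tends to zero as $B\to\infty$.

(a) Subtract from $\zeta_nI_{\{|\zeta_n|\le B\}}$ its conditional mean. The resulting variables are orthogonal, have second moments at most $B^2$, and differ from $\zeta_n$ by at most $2\omega(B)$ in $L^1$. Thus $\Delta_L\le B/\sqrt L+2\omega(B)$. Let $L\to\infty$ and then $B\to\infty$.

(b) Assume $|c_n|\le1$. On a block of length $L$, replace $c_n$ by its first value. The resulting average has $L^1$ norm at most $\Delta_L$, and the error is at most
$$BL\max_n\mathbb E|c_n-c_{n-1}|+2\omega(B).$$
Let $\rho\to0$ and then $B,L\to\infty$.

(c) Cut $\{1,\dots,n\}$ from the left into blocks of length $L$ and a shorter remainder. For the first expression, the complete blocks contribute at most $T\Delta_L$. The largest remainder contributes at most $\varepsilon LB+T\omega(B)$.

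For the second expression, replace each weight $\rho(1-\rho)^{n-\tau}$ in a complete block by the smallest weight in that block. This changes the weights by at most $L\rho$ in total, and the remainder has weight at most $L\rho$. The expression is therefore at most $\Delta_L+2L\rho\sup_{n,\rho}\mathbb E|\zeta_n|$.

In both cases, let $\rho\to0$ and then $B,L\to\infty$. ∎
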